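\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{parskip}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE\bf Sharp Limits of Local Correlation Models\\[2mm] from Total Positivity}
\\[1.5cm]
\parbox{14cm}{\small
{\bf Abstract.} In a local correlation model each asset follows a well-posed one-dimensional local volatility equation. We ask which finite sets of option prices such models reproduce when the local volatilities and the correlation can all be chosen freely. For three currencies and one maturity we find the exact threshold. Arbitrage free quotes with at most two strikes on the cross rate are always reproduced, by a possibly degenerate model. In contrast, we exhibit nine quotes, three per currency pair, that no model can approximate. Five cross strikes suffice for failure whatever the two other smiles are, provided these have positive continuous densities satisfying a mild tail condition; flat smiles are included. We also show that a law in any dimension whose coordinates determine one another is a limit of terminal laws of such models if and only if its order pattern is separable.
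}
\end{center}

\tableofcontents

\setcounter{section}{-1}
\section{Introduction}

Our goal is to determine how few option prices are needed to rule out every local correlation model. The question is most concrete in the foreign exchange market. Let $X$ and $Y$ be the domestic prices of two foreign currencies, and let interest rates vanish. Calls on these two \textsl{legs} pay $(X_T-K)^+$ and $(Y_T-K)^+$. A call on the \textsl{cross} rate $X/Y$ pays $(X_T-KY_T)^+$ in domestic units. A standard way to fit all three smiles is to give each leg its own local volatility \cite{Dupire} and to tune the correlation:
\begin{align}
dX_t=\sigma_1(t,X_t)\,dW^1_t,\qquad dY_t=\sigma_2(t,Y_t)\,dW^2_t,\qquad d\langle W^1,W^2\rangle_t=\rho_t\,dt .
\end{align}
See \cite{Guyon}, and \cite{Langnau,Reghai} for the same idea applied to equity indices.

Kay \cite[Proposition 3]{Kay} proved that this class cannot fit all arbitrage free prices, and contrasted it with his Hessian martingales. His counterexample prescribes all strikes over an open interval of maturities. This matters for the proof: such data fix $\sigma_1$ and $\sigma_2$ through Dupire's formula, and the time derivative of the cross prices then contradicts $|\rho|\le 1$. His calibration result \cite[Theorem 3]{Kay}, on the other hand, concerns finitely many claims. On such data $\sigma_1$ and $\sigma_2$ are far from determined, and a failure of the correlation might be repaired by interpolating the leg smiles differently. The other studies of this limitation that we know of, such as \cite{Guyon} for smiles and \cite{Bosc} for copulas, also take the one-dimensional dynamics as given.

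We show that no choice of local volatilities repairs the failure, and we find the number of cross quotes at which it begins. Compared with Kay's proposition:
\begin{itemize}
\item One maturity and nine options suffice, and the pricing error is bounded away from zero.
\item The local volatilities are arbitrary, and the correlation may depend on the whole path and on further sources of randomness.
\item The number of cross strikes, three, cannot be lowered at a single maturity.
\end{itemize}
There is one respect in which we assume more. We require each one-dimensional equation to be well posed, so that $\sigma_i$ determines a model for its asset. Kay's argument uses only the forward equation.

The main ingredient is classical: one-dimensional diffusions have totally positive transition kernels, by the theorem of Karlin and McGregor \cite{KM}. A weaker consequence of path continuity, the monotonicity of option prices in the spot, is familiar in finance \cite{BGW,Hobson}. What we add is that the total positivity of two assets, each in its own order, restricts their joint terminal law. The resulting combinatorics is that of separable permutations \cite{BBL,AM}.

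There are four theorems, arranged as follows.
\begin{enumerate}
\item The class of models and Theorem 1, an explicit inequality obeyed by all their terminal laws.
\item The Main Lemma, which expresses total positivity in a form that can be compared between assets.
\item Proof of Theorem 1.
\item Theorem 2: which laws in general position can be approximated, in any dimension.
\item Three currencies. Theorem 3: two cross strikes can always be fitted and three cannot. Theorem 4: failure with five cross strikes for any regular leg smiles.
\end{enumerate}
After the conclusion, three appendices give complements.
\begin{itemize}
\item[A.] With two maturities, a single cross option can cause failure.
\item[B.] With three assets and one maturity, a single basket option can.
\item[C.] The triples of full smiles that the models produce are nowhere dense.
\end{itemize}

\textbf{Remark on notation:} Coordinates carry upper indices, and for two assets we write $(X,Y)$. We put $\R_+=(0,\infty)$. For $A,B\subset\R$, the relation $A<B$ means that $a<b$ for all $a\in A$, $b\in B$. Convergence in $W_1$ is weak convergence together with convergence of first absolute moments. It implies convergence of the prices of all Lipschitz payoffs.

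\section{Local Correlation Models Revisited}

\textbf{Definition 1:} A Borel function $\sigma:[0,T)\times\R\to[0,\infty)$ is a \textsl{local volatility} if, for every $(s,x)$, the equation
\begin{align}\label{sde}
dZ_t=\sigma(t,Z_t)\,dW_t,\qquad Z_s=x,
\end{align}
has a continuous weak solution on $[s,T]$ that is unique in law. We write $P_s(x,\cdot)$ for the law of $Z_T$, with $P_T(x,\cdot)=\delta_x$.

This includes the usual Lipschitz coefficients. It also includes $\sigma(t,x)=x^+v(t,x)$ for any Borel $v$ that is bounded and bounded away from zero \cite[Exercise 7.3.3]{SV}.

\textbf{Definition 2:} A \textsl{local correlation model} is a continuous martingale $(X^1,\dots,X^n)$ in $[0,\infty)^n$ with deterministic initial value, on a filtered space satisfying the usual conditions, such that
\begin{align}
dX^i_t=\sigma_i(t,X^i_t)\,dW^i_t,\qquad i=1,\dots,n.
\end{align}
Here each $\sigma_i$ is a local volatility and each $W^i$ is an $(\F_t)$-Brownian motion. Nothing is assumed about the brackets $\langle W^i,W^j\rangle$ for $i\ne j$.

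We use the standard fact that well-posedness implies the strong Markov property. If $Z$ solves (\ref{sde}) in any filtration and $\zeta\in[s,T]$ is a stopping time, then
\begin{align}\label{markov}
\P(Z_T\in A\,|\,\F_\zeta)=P_\zeta(Z_\zeta,A)\quad\text{a.s.}
\end{align}
Indeed, the conditional law of the path after $\zeta$ solves the same martingale problem; see \cite[Chapter 6]{SV} and \cite[Theorems 21.10, 21.11]{Kallenberg}. Our negative results use the equations only through (\ref{markov}).

\textbf{Definition 3:} A \textsl{market} consists of spot values and the prices of finitely many European payoffs. It is \textsl{arbitrage free} if some martingale in $\R_+^n$ starting at the spot values reproduces these prices. A model \textsl{matches it within $\eta$} if it starts at the spot values and misses each price by at most $\eta$.

Our first result says that a local correlation model cannot rearrange the order of its outcomes so as to separate all neighbours.

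\textbf{Theorem 1:} Let $m\ge4$ and let $\tau$ be a permutation of $\{1,\dots,m\}$ with
\begin{align}\label{king}
|\tau(j+1)-\tau(j)|\ge2,\qquad j=1,\dots,m-1.
\end{align}
Let $I_1<\dots<I_m$ and $J_1<\dots<J_m$ be partitions of $\R$ into intervals. Then every local correlation model $(X,Y)$ satisfies
\begin{align}\label{main}
\P\Big((X_T,Y_T)\notin\bigcup_{j}I_j\times J_{\tau(j)}\Big)\ \ge\ \frac{3}{10}\,\min_j\min\big\{\P(X_T\in I_j),\,\P(Y_T\in J_j)\big\}.
\end{align}

The smallest example is $\tau=(2,4,1,3)$. For instance, no copula produced by a local correlation model gives more than $37/40$ of its mass to the four corresponding squares of the $4\times4$ grid. Inequality (\ref{main}) passes to weak limits whose marginals do not charge the endpoints of the intervals.

\section{Total Positivity from Continuity}

The idea is as follows. Shortly before a diffusion settles which of several intervals it will end in, it is mostly undecided between neighbouring ones. If $X_T$ and $Y_T$ encode the same outcome, this must hold in both orders at once. The two lemmas of this section make the idea precise. The first is the $2\times2$ case of \cite{KM}, with a proof adapted to Definition 1.

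\textbf{Lemma 1 (Karlin--McGregor):} For a local volatility, points $x\le x'$ and Borel sets $A<B$,
\begin{align}\label{tp}
P_s(x,A)P_s(x',B)-P_s(x,B)P_s(x',A)\ge0 .
\end{align}

\textbf{Proof:} Let $Z,Z'$ be independent solutions starting from $(s,x)$ and $(s,x')$. Both remain solutions in their augmented joint filtration. Let $M^A,M^B$ be c\`adl\`ag versions of the conditional probabilities of $Z_T\in A$ and $Z_T\in B$, and define $N^A,N^B$ likewise for $Z'$. By independence, $D=M^AN^B-M^BN^A$ is a bounded martingale, and $D_s$ is the left side of (\ref{tp}).

Let $\zeta$ be the first meeting time of $Z$ and $Z'$, or $T$ if they do not meet. If they meet, then $D_\zeta=0$ by (\ref{markov}). Otherwise $Z_T<Z'_T$ by continuity, so $D_\zeta=1_A(Z_T)1_B(Z'_T)\ge0$. Optional stopping gives $D_s\ge0$. \done

\textbf{Main Lemma:} Let $Z$ be one coordinate of a local correlation model, and let $A_1<\dots<A_m$ be Borel sets. Define
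\begin{align}
w_j=\P(Z_T\in A_j),\qquad p_j(t)=\P(Z_T\in A_j\,|\,\F_t),\qquad C_{jk}(t)=\E[p_j(t)p_k(t)].
\end{align}
Then:
\begin{itemize}
\item[a)] $C$ is continuous on $[0,T]$, with $C_{jk}(0)=w_jw_k$, $C_{jk}(T)=0$ for $j\ne k$, and $C_{jj}(t)\ge w_j^2$.
\item[b)] For all $t$ and all $j<k<l$,
\begin{align}\label{gram}
C_{jl}(t)\,C_{kk}(t)\le C_{jk}(t)\,C_{kl}(t).
\end{align}
\end{itemize}

\textbf{Proof of a):} The bounded martingale $p_j$ is right-continuous in $L^2$, because the filtration is right-continuous. By (\ref{markov}), $p_j(t)=P_t(Z_t,A_j)$, so $p_j(t)$ is also the conditional probability given $\sigma(Z_s:s\le t)$. For $t>0$ this $\sigma$-field equals $\sigma(Z_s:s<t)$, and martingale convergence gives left-continuity in $L^2$. The remaining claims follow because $Z_0$ is deterministic, the $A_j$ are disjoint, and $\E p_j(t)=w_j$.

\textbf{Proof of b):} Let $Z'_t$ be an independent copy of $Z_t$ and put $p'_j=P_t(Z'_t,A_j)$. Expanding the product gives
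\begin{align}
C_{jk}C_{kl}-C_{jl}C_{kk}=\tfrac12\,\E\big[(p_jp'_k-p_kp'_j)(p_kp'_l-p_lp'_k)\big].
\end{align}
By Lemma 1, both factors are non-negative when $Z_t\le Z'_t$ and both are non-positive otherwise. \done

\section{Proof of Theorem 1}

Let $\epsilon$ be the left side of (\ref{main}), and let $w$ be the minimum on the right side. We may assume $w>0$, and we put $\delta=w/2$. Let $C(t)$ and $\widetilde C(t)$ be the matrices of the Main Lemma for $X$ with the $I_j$, and for $Y$ with the $J_j$. Divide the entries above the diagonal into neighbouring and distant ones:
\begin{align}
a=\sum_jC_{j,j+1},\qquad b=\sum_{k\ge j+2}C_{jk}.
\end{align}
Define $\tilde a,\tilde b$ in the same way from $\widetilde C$.

\textbf{Choice of the time.} At $t=0$ we have $a+b=\frac12\sum_jw_j(1-w_j)\ge\delta(m-1)$, where $w_j=\P(X_T\in I_j)$. At $t=T$ all four sums vanish. By continuity there is a time $t$ with $\max(a+b,\tilde a+\tilde b)=\delta$. Condition (\ref{king}) also holds for $\tau^{-1}$, so we may exchange the assets if necessary and assume
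\begin{align}
a+b=\delta,\qquad \tilde a+\tilde b\le\delta .
\end{align}

\textbf{Distant entries are small.} Row $j$ of $C$ sums to $w_j$, so $C_{jj}\ge w-(a+b)\ge\delta$. Put $\xi_j=C_{j,j+1}/\delta$. Iterating (\ref{gram}) gives
\begin{align}
C_{j,j+r}\le\delta\,\xi_j\xi_{j+1}\cdots\xi_{j+r-1}.
\end{align}
A product of $r$ consecutive terms takes one index from each residue class modulo $r$. By the inequality of arithmetic and geometric means,
\begin{align}
\sum_j\xi_j\cdots\xi_{j+r-1}\le\prod_{c=0}^{r-1}\ \sum_{j\equiv c\ (\mathrm{mod}\ r)}\xi_j\le\Big(\frac{a}{r\delta}\Big)^r .
\end{align}
If $b>\delta/5$, then $a<4\delta/5$, and hence
\begin{align}
\frac b\delta\le\frac4{25}+\sum_{r\ge3}\Big(\frac4{15}\Big)^r<\frac15,
\end{align}
a contradiction. So $b\le\delta/5$. This step used only $a+b\le\delta$, so also $\tilde b\le\delta/5$.

\textbf{Neighbours for $X$ are distant for $Y$.} Put
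\[
p_j=\P(X_T\in I_j|\F_t),\qquad q_j=\P(Y_T\in J_{\tau(j)}|\F_t),\qquad s_j=\P(X_T\in I_j,\,Y_T\in J_{\tau(j)}|\F_t).
\]
Then $s_j\le\min(p_j,q_j)$ and $\E\sum_j(p_j-s_j)=\epsilon$. With $p_0=p_{m+1}=0$,
\begin{align}
\sum_{j<m}(p_jp_{j+1}-s_js_{j+1})\le\sum_j(p_j-s_j)(p_{j-1}+p_{j+1})\le\sum_j(p_j-s_j).
\end{align}
Taking expectations and using (\ref{king}),
\begin{align}
a\le\epsilon+\sum_{j<m}\E[q_jq_{j+1}]=\epsilon+\sum_{j<m}\widetilde C_{\tau(j),\tau(j+1)}\le\epsilon+\tilde b .
\end{align}
Therefore $\epsilon\ge\frac45\delta-\frac15\delta=\frac3{10}w$. \done

\section{Terminal Laws in General Position}

In this section we show that, when the coordinates determine one another, the order pattern is the only obstruction. Neither the weights nor the distances between outcomes play any role.

\textbf{Definition 4:} A finite set $S\subset\R^n$ \textsl{splits} if it is a disjoint union of non-empty sets $S',S''$ such that, for each coordinate $i$,
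\begin{align}
\max_{S'}x^i\le\min_{S''}x^i\qquad\text{or}\qquad\max_{S''}x^i\le\min_{S'}x^i .
\end{align}
It is \textsl{separable} if each of its subsets with at least two points splits.

For planar points with distinct coordinates, this is the usual notion of a separable permutation. Such a set is separable if and only if no four of its points form the pattern $(2,4,1,3)$ or $(3,1,4,2)$; see \cite{BBL}, and \cite{AM} for higher dimensions.

\textbf{Proposition 1:} Every probability measure $\pi$ on $[0,\infty)^n$ with finite separable support is the terminal law of a Markov local correlation model.

\textbf{Proof:} Split the support recursively into \textsl{blocks} until only singletons remain, and assign a time interval $[t_d,t_{d+1}]$ to the $d$-th round of splits. Write $m_B$ for the barycentre of $\pi$ on a block $B$. Suppose that at time $t_d$ the process is at $m_B$, where $B$ is a current block. If $B$ is a singleton, the process stays there. If $B$ splits into $B',B''$, set
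\begin{align}
X_t=p_t\,m_{B'}+(1-p_t)\,m_{B''},\qquad dp_t=\frac{p_t(1-p_t)}{\sqrt{t_{d+1}-t}}\,dW_t,\qquad p_{t_d}=\frac{\pi(B')}{\pi(B)} .
\end{align}
The martingale $p$ is bounded, so it converges at $t_{d+1}$ and has finite quadratic variation. This forces $p_{t_{d+1}}\in\{0,1\}$. Hence the terminal law is $\pi$.

Fix a coordinate $i$. Let $(\alpha_B,\beta_B)$ be the open interval between $m^i_{B'}$ and $m^i_{B''}$, which may be empty. It lies in the interior of $[\min_Bx^i,\max_Bx^i]$. Any other current block was separated from $B$ by an earlier split, so its closed range in coordinate $i$ misses $(\alpha_B,\beta_B)$. We can therefore define, for $t\in[t_d,t_{d+1})$,
\begin{align}
\sigma_i(t,x)=\frac{(x-\alpha_B)(\beta_B-x)}{(\beta_B-\alpha_B)\sqrt{t_{d+1}-t}}\quad\text{for }x\in(\alpha_B,\beta_B),
\end{align}
and $\sigma_i=0$ elsewhere. Let $\varsigma_i(t,x)$ be the sign of $m^i_{B'}-m^i_{B''}$ on this interval and $1$ elsewhere. Then $dX^i=\sigma_i(t,X^i)\,dW^i$ with the Brownian motion $W^i=\int\varsigma_i(t,X^i_t)\,dW_t$.

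The function $\sigma_i$ is Lipschitz in $x$, locally uniformly on $[t_d,t_{d+1})$. From any starting point the solution is a bounded martingale, so it extends uniquely to $t_{d+1}$. Thus $\sigma_i$ is a local volatility. The same applies to the coefficients $\varsigma_i\sigma_i$ of the joint equation, so $X$ is Markov. \done

\textbf{Theorem 2:} Let $\pi$ be a probability measure on $[0,\infty)^n$, concentrated on a Borel set $\Gamma\subset\mathrm{supp}\,\pi$ on which every coordinate is injective. The following are equivalent:
\begin{itemize}
\item \textbf{Property 1:} $\pi$ is a weak limit of terminal laws of local correlation models.
\item \textbf{Property 2:} Every finite subset of $\Gamma$ is separable.
\end{itemize}
If $\Gamma$ is finite and these properties hold, then $\pi$ is itself such a terminal law.

\textbf{Proof $2\Rightarrow1$:} Apply Proposition 1 to the empirical measures of an independent sample from $\pi$. For finite $\Gamma$, apply it to $\pi$ itself.

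\textbf{Proof $1\Rightarrow2$:} Let $z_1,\dots,z_m\in\Gamma$ be distinct, with $m\ge2$. We must show that this set splits. Surround the $z_j$ by closed cubes whose projections on each axis are disjoint. In the $j$-th cube choose a compact set $F_j\subset\Gamma$ with $\pi(F_j)>0$, and let $F^i_j$ be its $i$-th projection. By injectivity, $\{x^i\in F^i_j\}$ and $F_j$ differ by a $\pi$-null set.

Let $A^i_j$ be the open $\delta$-neighbourhood of $F_j^i$. For small $\delta$ these sets are ordered like the numbers $z^i_j$. For all but countably many $\delta$ their boundaries are null for the marginals of $\pi$. Letting $\delta\to0$ slowly along the approximating sequence, we obtain models and sets such that, for all $i,j$,
\begin{align}\label{approx}
\P(X^i_T\in A^i_j)\to\pi(F_j),\qquad \P\big(\{X^i_T\in A^i_j\}\,\triangle\,\{X^1_T\in A^1_j\}\big)\to0 .
\end{align}

Let $C^i(t)$ be the matrix of the Main Lemma for coordinate $i$, indexed by the labels $j$, and put $r^i_{jk}=C^i_{jk}/(C^i_{jj}C^i_{kk})^{1/2}\in[0,1]$. Conditional expectation contracts $L^1$, so (\ref{approx}) gives $C^i-C^1\to0$ uniformly in $t$. The diagonal entries stay bounded away from zero, so $r^i-r^1\to0$ uniformly as well.

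In each model, $\min_{j,k}r^1_{jk}(t)$ moves continuously from $1$ to $0$. Choose a time at which it equals $\frac12$. Along a subsequence, all the matrices $r^i$ at these times converge to one symmetric matrix $r$. Its entries lie in $[\frac12,1]$, and $r_{ab}=\frac12$ for some $a,b$. By (\ref{gram}),
\begin{align}\label{between}
r_{jl}\le r_{jk}\,r_{kl}\quad\text{whenever $z^i_k$ lies between $z^i_j$ and $z^i_l$ for some $i$.}
\end{align}

Let $S'=\{j:r_{aj}=1\}$, which contains $a$ but not $b$. Fix $i$, and suppose that $z^i_a<z^i_b$; the other case is symmetric. If $z^i_j<z^i_a$, then (\ref{between}) gives $\frac12\le r_{jb}\le\frac12r_{ja}$, so $j\in S'$. If $j\in S'$ and $z^i_a<z^i_k<z^i_j$, then $1=r_{aj}\le r_{ak}$, so $k\in S'$. Thus $S'$ is an initial segment in coordinate $i$. Hence $S'$ and its complement form a split. \done

\section{Three Currencies at a Single Maturity}

We now consider markets of leg calls and cross calls with one maturity $T$. The joint law is no longer prescribed, so a counterexample has to exclude every law compatible with the quotes.

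\textbf{Theorem 3:}
\begin{itemize}
\item[a)] Every arbitrage free market with one maturity, finitely many leg calls and at most two cross calls is reproduced exactly by a Markov local correlation model.
\item[b)] The following market, with spot values $X_0=19$ and $Y_0=13$, is arbitrage free. No local correlation model matches it within $10^{-3}$.
\end{itemize}
\begin{center}
\begin{tabular}{l|ccc|ccc|ccc}
payoff&\multicolumn{3}{c|}{$(X_T-K)^+$}&\multicolumn{3}{c|}{$(Y_T-K)^+$}&\multicolumn{3}{c}{$(X_T-KY_T)^+$}\\ \hline
strike $K$&12&20&28&10&13&16&1&3/2&2\\
price&7&2&0&3&1&0&6&3&0
\end{tabular}
\end{center}

The model in a) comes from Proposition 1. It is degenerate: its correlation is $\pm1$ and its volatilities blow up at finitely many times.

The zero prices in b) are inessential. Multiply the two coordinates of the generating law by independent lognormal variables of mean one and small variance. The new law has a positive density on $\R_+^2$, and its nine prices still cannot be matched within $5\cdot10^{-4}$. These prices satisfy the hypothesis of Kay's calibration result \cite[Theorem 3]{Kay}.

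\subsection{Two Cross Strikes}

We shall replace a given law by a separable one with the same prices. The first step is a property of optimal transport plans.

\textbf{Lemma 2:} Let $c$ be smooth on $\R_+^2$ with $-\partial_x\partial_yc=V(x/y)/y$. Suppose that $V$ has no zero, or has exactly one zero and changes sign there. If $\pi$ minimizes $\int c\,d\pi$ among the couplings of two finitely supported measures on $\R_+$, then its support is separable.

\textbf{Proof:} For a rectangle $R=[x_1,x_2]\times[y_1,y_2]$ put
\begin{align}
\mathcal V(R)=-\iint_R\partial_x\partial_yc\,dx\,dy=\int_{y_1}^{y_2}\int_{x_1/y}^{x_2/y}V(z)\,dz\,dy .
\end{align}
If the lower left and upper right corners of $R$ are atoms of $\pi$, then $\mathcal V(R)\ge0$. Otherwise, moving mass to the other two corners would lower the cost. Likewise, if the other two corners are atoms, then $\mathcal V(R)\le0$.

Exchanging $x$ and $y$ replaces $V(z)$ by $V(1/z)/z$. So if $V$ has a zero $z_0$, we may assume that it is negative to the left of $z_0$ and positive to the right. We claim that the support contains no triple
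\begin{align}\label{triple}
(x_1,y_2),\ (x_2,y_3),\ (x_3,y_1)\qquad\text{with}\quad x_1<x_2\le x_3,\quad y_1<y_2<y_3 .
\end{align}
Such a triple would give
\begin{align}\label{signs}
\mathcal V([x_1,x_2]\times[y_2,y_3])\ge0\ge\mathcal V([x_1,x_3]\times[y_1,y_2]).
\end{align}
This is impossible if $V$ has constant sign. Otherwise, the first inequality provides $y^*\in[y_2,y_3]$ such that $V$ has non-negative integral over $[\alpha,\beta]=[x_1/y^*,x_2/y^*]$. In particular $\beta>z_0$. For $y<y_2$, the interval $[\alpha',\beta']=[x_1/y,x_3/y]$ has $\alpha'>\alpha$ and $\beta'>\beta$, and the integral of $V$ over it is positive. This is clear if $\alpha'\ge z_0$. If $\alpha'<z_0$, we have removed a negative part and added a positive one. Integrating over $y$ contradicts the second inequality in (\ref{signs}), which proves the claim.

Finally, any finite set $S$ with at least two points and no triple (\ref{triple}) splits. Let $Q$ be the leftmost of its highest points, and let $L$ be the set of points strictly to the left of $Q$. If $L$ is empty, split off $Q$. If not, every point of $L$ is strictly lower than $Q$. By the absence of triples, no point outside $L$ is strictly lower than a point of $L$. So $L$ and $S\setminus L$ form a split. \done

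\textbf{Proof of Theorem 3 a):} By Richter's theorem \cite{Richter}, the integrals of finitely many integrable functions are reproduced by a finitely supported probability measure on the same space. So the quotes come from a finitely supported law $\pi_0$ on $\R_+^2$, with marginals $\mu,\nu$. Adding quotes if necessary, we may assume that there are two cross strikes $0<K_1<K_2$. By Proposition 1, it suffices to find a coupling of $\mu$ and $\nu$ with separable support and the same two cross prices.

First smooth the payoffs. For $\delta>0$ and a standard normal variable $\xi$ with density $\varphi$, put
\begin{align}
f_j(x,y)=\E(x-K_je^{\delta\xi}y)^+,\qquad -\partial_x\partial_yf_j=\frac1{\delta y}\,\varphi\Big(\frac1\delta\log\frac{x}{K_jy}\Big),\qquad j=1,2.
\end{align}
The ratio of these two mixed derivatives is strictly monotone in $x/y$. Hence Lemma 2 applies to $c=\langle\theta,f\rangle$ for every non-zero $\theta\in\R^2$, where $f=(f_1,f_2)$.

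Let $q_\mu,q_\nu$ be the left-continuous quantile functions. For $s\in[0,1]$, let $\mu_s,\nu_s$ be the images of Lebesgue measure on $(0,s)$ under $q_\mu,q_\nu$. Let $\kappa_s$ be the image of Lebesgue measure on $(s,1)$ under $(q_\mu,q_\nu)$. Consider the compact convex sets
\begin{align}
G_s=\Big\{\int f\,d(\pi+\kappa_s)\ :\ \pi\text{ couples }\mu_s\text{ and }\nu_s\Big\}\subset\R^2 .
\end{align}
The point $g=\int f\,d\pi_0$ lies in $G_1$. All these measures live on one finite grid, so by compactness there is a least $s_*$ with $g\in G_{s_*}$. Write $g=\int f\,d(\pi_*+\kappa_{s_*})$.

Suppose $s_*>0$. For $s<s_*$, there is a unit vector $\theta_s$ with $\langle\theta_s,g\rangle\le\langle\theta_s,g'\rangle$ for all $g'\in G_s$. Every coupling of $\mu_{s_*}$ and $\nu_{s_*}$ can be written as
\[
s_*\,\mathrm{Law}\big(q_\mu(s_*U),\,q_\nu(s_*U')\big)
\]
for some pair of uniform variables $U,U'$ on $(0,1)$. Replacing $s_*$ by $s$ shows that every point of $G_{s_*}$ is a limit of points of $G_s$ as $s\uparrow s_*$. So if $\theta$ is a limit point of $\theta_s$, then $g$ minimizes $\langle\theta,\cdot\rangle$ over $G_{s_*}$. By Lemma 2, $\pi_*$ has separable support. If $s_*=0$, then $\pi_*=0$.

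The support of $\kappa_{s_*}$ is an increasing chain that lies weakly above and to the right of the support of $\pi_*$. Their union is therefore separable. We have found a coupling of $\mu$ and $\nu$ with separable support and the same smoothed prices as $\pi_0$.

Now let $\delta\to0$ along a sequence for which these couplings converge and all have the same support. The limit has the two required cross prices. Its support is contained in a separable set, and so is separable. \done

\subsection{Three Cross Strikes}

\textbf{Proof of Theorem 3 b):} The prices are those of the uniform law on
\begin{align}
z_1=(12,12),\qquad z_2=(16,16),\qquad z_3=(20,10),\qquad z_4=(28,14).
\end{align}
These points lie on the rays $x=y$ and $x=2y$ and form the pattern $\tau=(2,4,1,3)$. Let $d(x,y)$ be the distance to the nearest $z_j$ in the norm $\max(|x|/2,|y|)$.

We first build a portfolio that controls $d$. Put
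\begin{align}
u(x)&=-34(x-12)+40(x-12)^+-13(x-20)^++20(x-28)^+,\\
v(y)&=-48-22(y-10)+46(y-10)^+-40(y-13)^++33(y-16)^+,\\
e(x,y)&=y-x+2(x-y)^+-2(x-\tfrac32y)^++2(x-2y)^+,
\end{align}
and $h=u(x)+v(y)+39\,e(x,y)$. For $y\ge0$ we have $e=\min(|x-y|,|x-2y|)$. On the two rays, the functions $h_k(y)=u(ky)+v(y)$ are as follows.
\begin{center}
\begin{tabular}{c|l|l|l}
&breakpoints&successive slopes&zeros\\ \hline
$h_1$&$10,12,13,16,20,28$&$-56,-10,30,-10,23,10,30$&$12,16$\\
$h_2$&$6,10,13,14,16$&$-90,-10,10,-30,10,43$&$10,14$
\end{tabular}
\end{center}
So $h_k(y)$ is at least ten times the distance from $y$ to its zeros. Given $x,y\ge0$, choose $k$ with $e=|x-ky|$. Since $u$ is $34$-Lipschitz, some point $z_j=(ky_j,y_j)$ satisfies
\begin{align}
h(x,y)\ge h_k(y)+5|x-ky|\ge10|y-y_j|+5|x-ky|\ge10\,d(x,y).
\end{align}
The last step uses $|x-ky_j|\le|x-ky|+2|y-y_j|$.

The portfolio $h$ vanishes at the four points, so its market price is zero. The absolute values of its nine option weights add up to $73+119+234=426$. A model matching the market within $\eta=10^{-3}$ therefore has
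\begin{align}
D:=\E\,d(X_T,Y_T)\le42.6\,\eta=0.0426 .
\end{align}

Next we show that each of the four points attracts substantial mass. Define
\begin{align*}
g_4&=\tfrac18(x-20)^+,&g_2&=\tfrac13\big((y-13)^+-g_4\big),\\
g_1&=\tfrac18(20-x)^+-\tfrac12g_2,&g_3&=\tfrac13\big((13-y)^+-g_1\big).
\end{align*}
Then $g_j(z_k)=\delta_{jk}$. The Lipschitz constants of $g_4,g_2,g_1,g_3$ in our norm are at most $\frac14,\frac5{12},\frac{11}{24},\frac{35}{72}$. By put-call parity they are portfolios of quoted instruments, with total absolute option weights at most $\frac18,\frac38,\frac5{16},\frac7{16}$. All eight numbers are below $\frac12$. So if $z_N$ is a point nearest to $(X_T,Y_T)$, then
\begin{align}
\P(N=j)=\E\,g_j(z_N)\ge\tfrac14-\tfrac12(\eta+D).
\end{align}

Apply Theorem 1 with cuts at $x=14,18,24$ and $y=11,13,15$. If $d<1$, then $(X_T,Y_T)\in I_N\times J_{\tau(N)}$. The left side of (\ref{main}) is therefore at most $\P(d\ge1)\le D\le0.0426$. The right side is at least
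\[
\tfrac3{10}\big(\tfrac14-\tfrac12\eta-\tfrac32D\big)>0.055 .
\]
This is a contradiction. \done

\subsection{Arbitrary Leg Smiles}

One might suspect that the last example depends on its unusual leg smiles. With two more cross strikes, any regular leg smiles will do.

\textbf{Theorem 4:} Let $\mu,\nu$ be probability measures on $\R_+$ with finite means and positive continuous densities $f_\mu,f_\nu$, and assume that $xf_\mu(x)\to0$ as $x\to\infty$. Then there are $\eta>0$ and an arbitrage free market with one maturity that no local correlation model matches within $\eta$. It consists of five cross calls and finitely many leg calls, and its spot values and leg prices are those of $\mu$ and $\nu$.

In particular, the theorem applies to any two flat smiles.

\textbf{Proof:} Rescaling the assets, we may assume that both medians equal $1$. For small $p>0$, define $K_1<\dots<K_4$ by $\mu([K_j,\infty))=(5-j)p$, and put
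\begin{align}
\kappa=\min_{1/2\le y\le1}yf_\nu(y),\qquad\omega=\sup_{x\ge K_1/2}xf_\mu(x),\qquad \ell=8p/\kappa .
\end{align}
As $p\to0$, we have $K_1\to\infty$ and $\omega\to0$. Fix $p\le1/10$ so small that
\begin{align}\label{small}
\omega\le\kappa/160,\qquad e^{-\ell}\ge\tfrac12,\qquad\mu([K_1/8,\infty))<\nu((\tfrac12,1)).
\end{align}
The five cross strikes are $1,K_1,\dots,K_4$.

\textbf{The prices.} We have $|x-y|\le|x-1|+|y-1|$, with equality exactly when $(x-1)(y-1)\le0$. Hence a coupling of $\mu$ and $\nu$ maximizes $\E(X-Y)^+$ if and only if $\{X>1\}=\{Y<1\}$ almost surely. Let $\Pi$ be the set of these couplings. It is compact in $W_1$.

Let $\beta$ vanish on $(0,K_1)$ and take the values $2,4,1,3$ on the intervals $[K_1,K_2)$, $[K_2,K_3)$, $[K_3,K_4)$, $[K_4,\infty)$. Define
\begin{align}
c(x,y)=-\int_0^y\beta(x/s)\,ds .
\end{align}
This is a linear combination of the functions $\min(y,x/K_j)=(x-(x-K_jy)^+)/K_j$. We quote the five cross prices of a minimizer of $\int c\,d\pi$ over $\Pi$.

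Let $\pi$ be any coupling of $\mu$ and $\nu$ with these five prices. It belongs to $\Pi$ and is also a minimizer. Its restriction to $\{x>1,\,y<1\}$ is then optimal for its own marginals. The cost is bounded and continuous there, so the support $\Gamma\subset\R_+^2$ of this restriction is $c$-cyclically monotone \cite[Theorem 5.10]{Villani}. For two points this says
\begin{align}\label{mono}
\int_y^{y'}\beta(x/s)\,ds\le\int_y^{y'}\beta(x'/s)\,ds\qquad\text{if }(x,y),(x',y')\in\Gamma\text{ and }y<y'.
\end{align}
We show that $\pi$ violates (\ref{main}).

\textbf{Large values of $X$ are paired with values of $Y$ near $1$.} Let $(x,y)\in\Gamma$ with $x\ge K_1$. For $(x',y')\in\Gamma$ with $y'>y$, inequality (\ref{mono}) gives $y'-y\le4(x'/K_1-y)^+$. Therefore
\begin{align}
x'\ge K_1y'/4\qquad\text{and}\qquad x'\ge K_1y .
\end{align}
If $y\le\frac12$, the first bound gives $\nu((\frac12,1))\le\mu([K_1/8,\infty))$, contrary to (\ref{small}). So $y>\frac12$, and the second bound gives
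\begin{align}
\kappa\log(1/y)\le\nu((y,1))\le\mu([K_1y,\infty))\le4p+\omega\log(1/y).
\end{align}
Hence $y\ge e^{-\ell}$.

\textbf{These values are sorted by $\beta$.} Let $N=\bigcup_j[K_je^{-\ell},K_j)$, so that $\mu(N)\le4\omega\ell\le p/5$. For $x\notin N$ and $s\in[e^{-\ell},1]$ we have $\beta(x/s)=\beta(x)$. Take $(x,y),(x',y')\in\Gamma$ with $x,x'\notin N$ and $\beta(x)>\beta(x')$. Then $x\ge K_1$, so $y\ge e^{-\ell}$, and (\ref{mono}) rules out $y<y'$.

As $\nu$ has no atoms, we can therefore cut $(-\infty,1]$ into intervals $J_1<\dots<J_5$ such that $Y\in J_{\beta(X)+1}$ almost surely on $\{X>1,\,X\notin N\}$. Put $J_6=(1,\infty)$, and cut the $x$-axis at $1,K_1,\dots,K_4$. The permutation
\[
\tau=(6,1,3,5,2,4)
\]
satisfies (\ref{king}). Under $\pi$, the left side of (\ref{main}) is at most $\mu(N)\le p/5$. Each of the twelve intervals has probability at least $4p/5$, so the right side is at least $6p/25$. Thus $\pi$ violates (\ref{main}). Since its marginals have no atoms, it is not a weak limit of terminal laws of local correlation models.

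\textbf{Finitely many leg strikes suffice.} Enumerate the positive rationals. Suppose that for every $k$ some model matches, within $1/k$, the five cross prices and the leg prices at the first $k$ rational strikes. The marginals of these models converge weakly to $\mu,\nu$ and have the same means. A subsequence of the joint laws then converges in $W_1$ to a coupling with the five quoted prices. We have just excluded this, so the theorem holds with $\eta=1/k$ for some $k$. \done

\section{Conclusion}

The failure of local correlation found in \cite{Kay} persists for finitely many quotes, however the leg smiles are interpolated. At one maturity it can occur with three cross strikes, and not with fewer. Its source is that each leg is a continuous Markov process on its own, so a more elaborate correlation does not remove it.

Our examples are worst cases and say nothing about how often quoted smiles fail. The constants $3/10$ and $10^{-3}$ have not been optimized. In Theorem 4 the tolerance is not explicit, and four of the five strikes are far out of the money. We do not know whether three cross strikes suffice for every pair of flat smiles. A description of all attainable laws, without the injectivity assumed in Theorem 2, also remains open.

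\appendix

\section{Two Maturities}

Theorem 3 a) is special to one maturity. With two maturities, one cross option and four leg options are enough for failure.

\textbf{Proposition 2:} For $0<S<T$ and $K>0$, every local correlation model satisfies
\begin{align}\label{two}
\E(Y_S-Y_0)^+-\E(X_S-X_0)^+\le{}&2\,\E(X_T-Y_T)^++2\,\E(K-Y_T)^+\nonumber\\
&+Y_0-K-\E(X_T-K)^+ .
\end{align}
There is an arbitrage free market of these five options, with $X_0=K=8$ and $Y_0=9$, that no local correlation model matches within less than $1/14$.

\textbf{Proof:} Lemma 1, applied to complementary half-lines, shows that the kernel $P_S(x,\cdot)$ of $X$ is stochastically increasing in $x$. Hence $H=\E[(X_T-K)^+|\F_S]$ is a non-decreasing function of $X_S$. By put-call parity, $H-X_S$ is a non-increasing function of $X_S$. With $A=\{H>\E H\}$, Chebyshev's association inequality gives
\begin{align}
\E(H-\E H)^+=\mathrm{Cov}(H,1_A)\le\mathrm{Cov}(X_S,1_A)\le\E(X_S-X_0)^+ .
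\end{align}
Let $\Delta=Y_T-\max(X_T,K)$ and $N=\E[\Delta|\F_S]$. Then $Y_S-Y_0=(H-\E H)+(N-\E N)$, and
\begin{align}
\E(N-\E N)^+=\tfrac12\E|N-\E N|\le\E|\Delta|=2\,\E(-\Delta)^++\E\Delta .
\end{align}
Since $(-\Delta)^+\le(X_T-Y_T)^++(K-Y_T)^+$, inequality (\ref{two}) follows.

For the example, let $X_S=8$ and reveal a fair coin at time $S$. On heads, $X_T=8$. On tails, $X_T$ is $4$ or $12$ with equal probability. Put $Y_T=\max(X_T,8)$, so that $Y_S\in\{8,10\}$ and $Y_0=9$. The left side of (\ref{two}) is $\frac12$ and the right side is $0$. The absolute option weights in (\ref{two}) add up to $7$, which gives the bound. \done

\section{Three Assets}

\textbf{Proposition 3:} There are $\eta>0$ and an arbitrage free market on three assets with one maturity that no local correlation model matches within $\eta$. It consists of five calls on each asset and one at-the-money call on their sum.

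\textbf{Proof:} Take the prices of the uniform law $\pi$ on
\[
(1,5,4),\qquad(2,1,7),\qquad(6,3,1).
\]
For each asset, use as strikes its three values and the two midpoints between consecutive values. The distance from the asset to its three values is then a portfolio of price zero. So is $|X^1_T+X^2_T+X^3_T-10|$, by put-call parity.

Suppose that models match this market with errors tending to zero. A subsequence of their laws converges in $W_1$ to a law on $\{1,2,6\}\times\{1,3,5\}\times\{1,4,7\}$ under which the sum is $10$. The only such grid points are the three atoms of $\pi$. They are affinely independent, so the spot values force the limit to be $\pi$. But each atom is the middle one in some coordinate, so the support does not split. This contradicts Theorem 2. \done

\section{Generic Smiles}

Let $\mathcal S$ be the set of triples of functions
\[
K\mapsto\big(\E(X-K)^+,\ \E(Y-K)^+,\ \E(X-KY)^+\big)
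\]
that come from laws on $\R_+^2$ with finite means. Give it the topology of locally uniform convergence on $[0,\infty)$.

\textbf{Proposition 4:} The elements of $\mathcal S$ produced by local correlation models form a nowhere dense set.

\textbf{Proof:} Consider finitely supported laws $\pi$, with atoms $(x_j,y_j)$, such that the ratios $x_j/y_k$ are distinct over all pairs $(j,k)$ and four of the atoms form the pattern $(2,4,1,3)$. These laws are dense in $W_1$, so their triples are dense in $\mathcal S$.

Each such $\pi$ is determined by its triple. The leg smiles confine the law to the grid of points $(x_j,y_k)$. The second derivative of the cross smile is the measure $\E[Y1_{X/Y\in\cdot}]$, which gives the weight of each grid point. So if triples of local correlation models converged to the triple of $\pi$, a subsequence of their laws would converge in $W_1$ to $\pi$. Theorem 2 excludes this. Hence the closure of the set in question has dense complement. \done

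\begin{thebibliography}{99}

\bibitem{AM} A. Asinowski and T. Mansour, \textsl{Separable $d$-permutations and guillotine partitions}, Ann. Comb. 14 (2010), 17--43.

\bibitem{BGW} Y. Z. Bergman, B. D. Grundy and Z. Wiener, \textsl{General properties of option prices}, J. Finance 51 (1996), 1573--1610.

\bibitem{Bosc} D. Bosc, \textsl{Three essays on modeling the dependence between financial assets}, PhD thesis, \'Ecole Polytechnique, 2012.

\bibitem{BBL} P. Bose, J. F. Buss and A. Lubiw, \textsl{Pattern matching for permutations}, Inform. Process. Lett. 65 (1998), 277--283.

\bibitem{Dupire} B. Dupire, \textsl{Pricing with a smile}, Risk 7 (1994), 18--20.

\bibitem{Guyon} J. Guyon, \textsl{A new class of local correlation models}, preprint, 2013; see also \textsl{Local correlation families}, Risk, 2014.

\bibitem{Hobson} D. Hobson, \textsl{Volatility misspecification, option pricing and superreplication via coupling}, Ann. Appl. Probab. 8 (1998), 193--205.

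\bibitem{Kallenberg} O. Kallenberg, \textsl{Foundations of Modern Probability}, 2nd ed., Springer, 2002.

\bibitem{KM} S. Karlin and J. McGregor, \textsl{Coincidence probabilities}, Pacific J. Math. 9 (1959), 1141--1164.

\bibitem{Kay} M. M. Kay, \textsl{Multi-dimensional martingales from mutual information}, arXiv preprint, December 2025.

\bibitem{Langnau} A. Langnau, \textsl{A dynamic model for correlation}, Risk, 2010.

\bibitem{Reghai} A. Reghai, \textsl{Breaking correlation breaks}, Risk, 2010.

\bibitem{Richter} H. Richter, \textsl{Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten}, Bl. Dtsch. Ges. Versicherungsmath. 3 (1957), 147--162.

\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, \textsl{Multidimensional Diffusion Processes}, Springer, 1979.

\bibitem{Villani} C. Villani, \textsl{Optimal Transport: Old and New}, Springer, 2009.

\end{thebibliography}

\end{document}
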